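# OPTIMAL APPROXIMATION OF MINIMUM NORM FIXED POINTS IN BANACH SPACES WITHOUT PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonexpansive self-mappings of a uniformly convex Banach space $X$, we determine the best factor within which a bounded number of evaluations can produce an approximate fixed point of nearly minimum norm. This factor is a geometric constant of $X$, and it equals $1$ exactly when an ultrapower of $X$ has Opial's property. In every infinite-dimensional $L^p$ space, $1<p<\infty$, it is Franchetti's constant, and it is attained by the regularization used by Yao, Liou and Yao. When no rate is required, a projection-free method converges strongly to the exact minimum norm fixed point on any separable closed convex subset of $X$. In an arbitrary Banach space, the hereditary fixed point property of the domain suffices for strong convergence to some fixed point, if one exists, and we find the best general bounds for its norm.

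*2020 Mathematics Subject Classification.* 47H09, 47J26, 46B20, 65J15.

*Key words and phrases.* Minimum norm, nonexpansive mapping, accretive operator, Opial's property, oracle complexity.

## 1. Introduction

When a problem has many solutions, one often asks for the smallest. For example, among the controls that steer a linear system to a target, one may want the control of least $L^p$ norm. If the solutions form the fixed point set $F(S)$ of a nonexpansive mapping $S$, the task is to find $x^\dagger\in F(S)$ with
$$\|x^\dagger\|=m(S):=\inf_{z\in F(S)}\|z\|.$$

In Hilbert spaces, the methods of Browder [2] and Halpern [8] do this when the domain of $S$ contains the origin. Otherwise a projection onto the domain is usually inserted. Yao, Liou and Yao avoided that projection with the following theorem and an explicit version of it.

**Theorem 1.1** ([23]). *Let $C$ be a closed convex set in a Hilbert space $H$. Suppose that $S:C\to C$ is nonexpansive, $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with domain in $C$, and $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$. For $0<\lambda<2\alpha$ put $J_\lambda^B=(I+\lambda B)^{-1}$. Then the solutions of*
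$$x_t=SJ_\lambda^B\big((1-t)x_t-\lambda Ax_t\big)\tag{1.1}$$
*converge strongly, as $t\to0+$, to the element of least norm in $\Omega$.*

**Remark 1.2.** Avoiding projection matters even more in Banach spaces, where metric projections need not be nonexpansive. The scheme (1.1) still makes sense there, but it no longer selects $x^\dagger$. Already for $A=B=0$ in a uniformly smooth space, its limit is given by the sunny nonexpansive retraction onto $F(S)$ (Reich [20]). We ask how large the loss is, and whether any other method avoids it.

**Remark 1.3.** Matsushita and Takahashi [13] do reach the nearest fixed point in smooth uniformly convex spaces. Each of their steps uses a projection and the closed convex hull of all approximate fixed points of a given accuracy, so it needs global knowledge of $S$. In general Banach spaces, Ishikawa [10] obtained strong convergence under a compactness assumption. Bruck [3] showed that a hereditary fixed point property makes $F(S)$ a nonexpansive retract of a weakly compact convex domain, but his proof gives no iteration.

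**Remark 1.4.** Recent complexity results in normed spaces, such as [1, 4], concern the residual $\|x-Sx\|$ and do not ask for least norm. No uniform rate is possible for $\|x-x^\dagger\|$, even in Hilbert spaces (see [16]).

We therefore study the following problem, where $c\ge1$ and $\varepsilon>0$.

**Problem $P(c,\varepsilon)$.** Given a nonexpansive $S:X\to X$ with a fixed point in the closed unit ball, find $x$ with
$$\|x-Sx\|\le\varepsilon,\qquad \|x\|\le c\,m(S)+\varepsilon .$$

Call $c$ *attainable* in $X$ if, for each $\varepsilon>0$, some deterministic method solves $P(c,\varepsilon)$ with a number of evaluations bounded independently of $S$.

We find the least attainable factor in every uniformly convex space (Theorem 3.1) and characterize the spaces in which it is $1$ (Theorem 3.4). In an infinite-dimensional $L^p$ space, with $1<p<\infty$ and $1/p+1/q=1$, it is Franchetti's constant
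$$\kappa_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{q-1}+(1-\alpha)^{q-1}\big)^{1/q}.\tag{1.2}$$
For instance, $\kappa_2=1$ and $\kappa_4=1.21\ldots$. The regularization in (1.1) attains $\kappa_p$ with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations. For a smaller factor and small fixed $\varepsilon$, deterministic methods in $\ell_p^d$ need a number of evaluations at least proportional to $d$. If the values have a fixed positive error, even randomized methods need exponentially many (Theorems 3.2 and 3.3).

We then drop the bound on the number of evaluations and construct two strongly convergent methods without projection. The first finds $x^\dagger$ on separable domains in uniformly convex spaces, with no smoothness assumption (Theorem 3.6). The second finds a fixed point on any domain with the hereditary fixed point property (Theorem 3.8). Its limit has norm at most $2m(S)$ when it starts at $0$, and at most $3m(S)$ when it starts at a point of least norm in the domain. No deterministic method improves either constant in this generality (Theorem 3.9).

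## 2. Preliminaries

Throughout, $X$ is a nonzero real Banach space and $C\subset X$ is nonempty, closed and convex. The set $C$ has the *hereditary fixed point property* if every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point. The space $X$ has *Opial's property* [18] if weak convergence $x_n\rightharpoonup x$ implies
$$\liminf_n\|x_n-x\|<\liminf_n\|x_n-y\|\qquad\text{for all }y\ne x.$$

A *deterministic method* is any rule that chooses evaluation points and outputs from the values of $S$ seen so far. It may depend on $X$ and $C$, and it need not be continuous. A *randomized method* also depends measurably on a random seed. It solves a problem if, for each admissible $S$, it stops with a correct output with probability at least $2/3$. Our lower bounds use the resisting oracle idea of Nemirovsky and Yudin [15].

Let $X$ be uniformly convex, and let $P_E$ be the nearest point mapping onto a closed subspace $E$. It is used only in the analysis. We have
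$$P_E(sz+e)=sP_Ez+e\quad(s\in\mathbb R,\ e\in E),\qquad \|P_Ez\|\le2\|z\|.\tag{2.1}$$
Also, $P_{E'}z=P_Ez$ whenever $P_Ez\in E'\subset E$. For a unit vector $x\in E$, put
$$\rho(x,E)=\inf\{\|z\|:P_Ez=x\}\in[\tfrac12,1].$$
Define $\Lambda(X)\in[1,2]$ by
$$\frac1{\Lambda(X)}=\sup_{n\ge1}\ \inf_{\|x\|=1}\ \sup_{E\ni x,\ \dim E\le n}\rho(x,E).\tag{2.2}$$
By homogeneity, for each $0<r<1/\Lambda(X)$ there are subspaces $E(x)\ni x$, $x\in X$, of uniformly bounded dimension such that
$$E\supset E(x),\quad P_Ez=x\quad\Longrightarrow\quad r\|x\|\le\|z\|.\tag{2.3}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $X_{\mathcal U}$ is uniformly convex when $X$ is. It contains an isometric copy of every separable space finitely representable in $X$ (see [9]).

**Lemma 2.1** ([6, 10]). *Let $X$ be uniformly convex and let $S:C\to C$ be nonexpansive with $F(S)\neq\emptyset$.*

1. *$F(S)$ is closed and convex, so it has a unique element of least norm.*
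2. *If $M=(I+S)/2$, then $\|M^ky-SM^ky\|\to0$ for every $y\in C$.*
3. *If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 2.2.** *Let $X$ be uniformly convex and $0<\sigma\le1$. There is $\delta\in(0,1)$ such that, for every closed subspace $E$, every $y\in E$ and every $z$ with $\|z\|\le1$,*
$$\|y-z\|\le\operatorname{dist}(z,E)+2\delta\quad\Longrightarrow\quad\|y-P_Ez\|\le\sigma .$$

*Proof.* Let $\delta_X$ be the modulus of convexity, and put $R=\operatorname{dist}(z,E)+2\delta\le3$. If $\|y-P_Ez\|>\sigma$, then $R>\sigma/2$, and the midpoint of $y$ and $P_Ez$ lies within $R(1-\delta_X(\sigma/3))$ of $z$. Hence $4\delta\ge\sigma\delta_X(\sigma/3)$, which fails for small $\delta$. □

Hölder's inequality and its equality case show that $\kappa_2=1$ and that $\kappa_p>1$ for $p\ne2$. Clearly $\kappa_p\le2$.

**Lemma 2.3** (Franchetti [5]; see also [21]). *Every real random variable $\xi\in L^p$, $1<p<\infty$, satisfies $\|\xi-\mathbb E\xi\|_p\le\kappa_p\|\xi\|_p$.*

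The next two lemmas put this known inequality and its extremal case in the form that we need. Write $\varphi(s)=|s|^{p-1}\operatorname{sgn}s$.

**Lemma 2.4.** *If $y,z\in L^p(\mu)$, $0<t<1$ and $\|y-z\|\le\|(1-t)y-z\|$, then $(1-t)\|y\|\le\kappa_p\|z\|$.*

*Proof.* Assume $y\ne0$. The convex function $s\mapsto\|sy-z\|$ has a minimizer $s\ge1-t$. Put $x=sy$ and $w=z-x$. It suffices to show $\|x\|\le\kappa_p\|z\|$, and we may assume $w\ne0$.

Minimality gives $\int x\varphi(w)\,d\mu=0$. So $\xi=z/w$ has mean $1$ for the probability measure $|w|^p d\mu/\|w\|^p$. By Lemma 2.3,
$$\int_{w\ne0}|x|^p\,d\mu\le\kappa_p^p\int_{w\ne0}|z|^p\,d\mu .$$
On $\{w=0\}$ we have $x=z$, and the claim follows. □

**Lemma 2.5.** *Let $p\ne2$. There are positive numbers $\theta_1,\theta_2$ with sum $1$, and positive numbers $\zeta_1,\zeta_2\ne1$, such that*
$$\sum_{k=1}^2\theta_k\varphi(\zeta_k-1)=0,\qquad\sum_{k=1}^2\theta_k\zeta_k^p=\kappa_p^{-p}.\tag{2.4}$$
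*In particular, $1$ is the unique minimizer of $\Psi(s)=\sum_k\theta_k|s-\zeta_k|^p$.*

*Proof.* Let $\alpha_1\in(0,1)$ be a maximizer in (1.2), and let $\alpha_2=1-\alpha_1$. Put
$$U=\sum_k\alpha_k^{p-1},\qquad V=\sum_k\alpha_k^{q-1},\qquad\theta_k=\frac{\alpha_k^{p-1}}U,\qquad\zeta_k=\frac{\alpha_k^{q-2}}V .$$
Then $\alpha_1(\zeta_1-1)=-\alpha_2(\zeta_2-1)$, and applying $\varphi$ gives the first identity. Since $p-1+p(q-2)=q-1$, the second sum equals $1/(UV^{p-1})=\kappa_p^{-p}$. If one $\zeta_k$ were $1$, both would be, contradicting $\kappa_p>1$. Finally, $\Psi$ is strictly convex and $\Psi'(1)=0$. □

## 3. Main results

We begin with methods that use a bounded number of evaluations.

**Theorem 3.1.** *Let $X$ be uniformly convex. A factor $c\geq1$ is attainable in $X$ if and only if $c\ge\Lambda(X)$.*

*Proof.* Suppose that a deterministic method solves $P(c,\varepsilon)$ with at most $N$ evaluations. We first show that every unit vector $x$ lies in a subspace $E$ with
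$$\dim E\le N+1,\qquad\rho(x,E)\ge\frac{1-2\varepsilon}{c}.\tag{3.1}$$
Run the method on the constant mapping $S_0\equiv x$. Its output $\hat x$ satisfies $\|\hat x\|\ge1-\varepsilon$. Let $E$ be spanned by $x$ and the evaluation points.

Take any $z$ with $P_Ez=x$ and $\|z\|<1$. By the Hahn–Banach theorem, there is $f\in X^*$ with
$$f|_E=0,\qquad f(z)=1,\qquad\|f\|=1/\|z-x\|.$$
The mapping
$$Sy=x+f(y)(z-x)\tag{3.2}$$
is nonexpansive, fixes $z$, and agrees with $S_0$ on $E$. The method therefore returns $\hat x$ for $S$ as well, so $1-\varepsilon\le c\|z\|+\varepsilon$. This proves (3.1). If $c$ is attainable, then $1/\Lambda(X)\ge(1-2\varepsilon)/c$ for every $\varepsilon$, and hence $c\ge\Lambda(X)$.

Next we attain $\Lambda(X)$. Given $\varepsilon$, choose $0<r<1/\Lambda(X)$ and $0<\sigma\le\min\{1,\varepsilon/2\}$ so that
$$\frac{m+\sigma}r\le\Lambda(X)m+\varepsilon\qquad(0\le m\le1).$$
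Take $E(x)$ from (2.3), $\delta$ from Lemma 2.2, and an integer $K\ge1/\delta$. Start with $E_0=\{0\}$. For $k=0,\dots,K-1$, choose a $\delta$-net $D_k$ in the ball of radius $2$ of $E_k$, with at most $(1+4/\delta)^{\dim E_k}$ points. Evaluate $S$ on $D_k$ and put
$$E_{k+1}=\operatorname{span}\Big(E_k\cup S(D_k)\cup\bigcup_{x\in D_k}E(x)\Big).$$
Among the evaluated points with residual at most $\varepsilon$, output one of least norm. By induction on $k$, the number of evaluations is bounded independently of $S$.

Let $z$ be the fixed point of least norm. The numbers $d_k=\operatorname{dist}(z,E_k)$ are nonincreasing and lie in $[0,1]$, so $d_k\le d_{k+1}+\delta$ for some $k<K$. By (2.1), some $x\in D_k$ lies within $\delta$ of $P_{E_k}z$. Then $x,Sx\in E_{k+1}$ and
$$\|Sx-z\|\le\|x-z\|\le d_{k+1}+2\delta .$$
By Lemma 2.2, both points lie within $\sigma$ of $u=P_{E_{k+1}}z$. Hence $\|x-Sx\|\le\varepsilon$. Moreover $P_{E_{k+1}}(z+x-u)=x$, so (2.3) gives $r\|x\|\le m(S)+\sigma$. Thus the output exists and solves $P(\Lambda(X),\varepsilon)$. □

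This general method is very expensive. In $L^p$, the simplest regularization already gives the best factor.

**Theorem 3.2.** *Let $X=L^p(\mu)$ with $1<p<\infty$.*

(i) *Let $0<\varepsilon\le1$, $t=\varepsilon/8$ and $N=\lceil t^{-1}\ln(4/t)\rceil$. Define*
$$y_0=0,\qquad y_{n+1}=S\big((1-t)y_n\big).$$
*Then $y_N$ solves $P(\kappa_p,\varepsilon)$. This remains true if each value of $S$ has an error of norm at most $t^2$.*

(ii) *Suppose that*
$$1\le c<\kappa_p,\qquad0<2\varepsilon<1-c/\kappa_p .\tag{3.3}$$
*There is $a=a(p,c,\varepsilon)>0$ such that, if $\dim X\ge d$, every deterministic method for $P(c,\varepsilon)$ needs at least $ad-1$ evaluations in the worst case.*

*Consequently, $\Lambda(X)=\kappa_p$ whenever $X$ is infinite-dimensional.*

*Proof.* (i) The contraction $y\mapsto S((1-t)y)$ has a fixed point $x_t$. For $z\in F(S)$ we have $\|x_t-z\|\le\|(1-t)x_t-z\|$. Lemma 2.4 gives
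$$\|x_t\|\le\frac{\kappa_pm(S)}{1-t}\le\kappa_pm(S)+4t\le4,\qquad\|x_t-Sx_t\|\le t\|x_t\|\le4t .$$
Allowing for the errors,
$$\|y_{n+1}-x_t\|\le(1-t)\|y_n-x_t\|+t^2,$$
so $\|y_N-x_t\|\le4(1-t)^N+t\le2t$. Hence $\|y_N\|\le\kappa_pm(S)+6t$ and $\|y_N-Sy_N\|\le8t$.

(ii) Here $p\ne2$. Choose disjointly supported $u_1,\dots,u_d\in X$ with $\|u_i\|^p=1/d$, and put $x=\sum_iu_i$. Let $E\ni x$ be a subspace of dimension $n$. We estimate $\rho(x,E)$.

Let $Q$ be the closed interval with endpoints $\varphi(\zeta_1-1)$ and $\varphi(\zeta_2-1)$. Consider the polytope of all $s\in Q^d$ such that
$$\sum_{i=1}^ds_i\int y\,\varphi(u_i)\,d\mu=0\qquad\text{for all }y\in E.\tag{3.4}$$
It contains $0$, so it has an extreme point $s$. Since (3.4) amounts to $n$ linear equations, at most $n$ coordinates of $s$ lie in the interior of $Q$. Taking $y=x$ gives $\sum_is_i=0$.

Put $z=x+\sum_i\varphi^{-1}(s_i)u_i$. By (3.4), $\varphi(z-x)$ annihilates $E$, so $P_Ez=x$.

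Let $\psi(\tau)=(1+\varphi^{-1}(\tau))^p$ on $Q$, and let $\ell$ be the affine function that agrees with $\psi$ at the endpoints. On $Q$ we have $\ell\ge0$ and $\psi\le M:=\max_k\zeta_k^p$. By (2.4), $\ell(0)=\kappa_p^{-p}$. Therefore
$$\rho(x,E)^p\le\|z\|^p=\frac1d\sum_i\psi(s_i)\le\frac1d\sum_i\ell(s_i)+\frac{Mn}d=\kappa_p^{-p}+\frac{Mn}d .$$
Comparing with (3.1), we obtain
$$N+1\ge\frac dM\left[\Big(\frac{1-2\varepsilon}c\Big)^p-\kappa_p^{-p}\right].$$
The bracket is positive by (3.3). The last assertion now follows from Theorem 3.1. □

**Theorem 3.3.** *Let $1<p<\infty$ and assume (3.3).*

(i) *No randomized method solves $P(c,\varepsilon)$ in $L^p[0,1]$, even with exact values and no bound on its stopping time.*

(ii) *Fix $\eta>0$. There is $a>0$ such that, for all large $d$, every randomized method that solves $P(c,\varepsilon)$ in $\ell_p^d$ under arbitrary evaluation errors of norm at most $\eta$ needs at least $e^{ad}$ evaluations in the worst case.*

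*Proof.* For $z\ne x$ define
$$S_zy=x+\Big(1-\frac{\|y-z\|}{\|x-z\|}\Big)_+(z-x).\tag{3.5}$$
This mapping is nonexpansive and fixes $z$. It takes the value $x$ whenever $\|y-z\|\ge\|x-z\|$. If $\|x\|=1$ and
$$\|z\|<(1-2\varepsilon)/c,\tag{3.6}$$
then no output is correct for both $S_z$ and the constant mapping $S_0\equiv x$.

(i) Take $x=1$. Let $\zeta$ be $1$-periodic, with the values $\zeta_1,\zeta_2$ on intervals of lengths $\theta_1,\theta_2$, and put $z_n(s)=\zeta(ns)$. Then $\|z_n\|=1/\kappa_p$, so (3.6) holds, and $\|x-z_n\|^p=\Psi(1)$. For every $y\ne x$, the Riemann–Lebesgue lemma for periodic functions gives
$$\|y-z_n\|^p\longrightarrow\int_0^1\Psi(y(s))\,ds>\Psi(1).$$
Hence, for each $y$, we have $S_{z_n}y=x$ for all large $n$.

Every finite run on $S_0$ is thus also the run on $S_{z_n}$, with the same seed, for all large $n$. By dominated convergence, a method that succeeds on $S_0$ with probability at least $2/3$ succeeds on $S_{z_n}$ with probability at most $1/3+o(1)$.

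(ii) Use the norm $\|y\|^p=d^{-1}\sum_i|y_i|^p$ and take $x=(1,\dots,1)$. Let the coordinates of $z$ be independent, equal to $\zeta_k$ with probability $\theta_k$. By (2.4) and the law of large numbers, (3.6) holds with probability tending to $1$.

Put $w=z-x$, $b_0=\min_k|\zeta_k-1|$ and $b_1=\max_k|\zeta_k-1|$. Fix $y=x+v$. If $\|S_zy-x\|>\eta$, then $\|w-v\|<\|w\|-\eta$. In that case $\|v\|\le2b_1$, and Hölder's inequality gives
$$\frac1d\sum_i\varphi(w_i)v_i\ge\|w\|^{p-1}\big(\|w\|-\|w-v\|\big)>b_0^{p-1}\eta .$$
The indices with $|v_i|>L$ contribute at most $b_1^{p-1}(2b_1)^pL^{1-p}$ to the left side. Choose $L$ to make this at most $b_0^{p-1}\eta/2$. The other terms $\varphi(w_i)v_i$ are independent, have mean zero, and are bounded by $b_1^{p-1}L$. Hoeffding's inequality yields
$$\mathbb P\big(\|S_zy-x\|>\eta\big)\le e^{-2ad},$$
with $a>0$ independent of $y$ and $d$.

Answer $x$ whenever this is within the allowed error. The evaluation points of the run on $S_0$ are independent of $z$. If there are at most $e^{ad}$ of them, the runs on $S_0$ and $S_z$ coincide with probability at least $1-e^{-ad}$. So, for some $z$ satisfying (3.6), the probability of success on $S_z$ is at most $1/3+o(1)$. □

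We now identify the spaces in which nothing is lost.

**Theorem 3.4.** *Let $X$ be uniformly convex. The factor $1$ is attainable in $X$ if and only if $X_{\mathcal U}$ has Opial's property.*

*Proof.* Put $Y=X_{\mathcal U}$. By Theorem 3.1, we must decide when $\Lambda(X)=1$.

Suppose that $\Lambda(X)>1$. There are $r<1$ and unit vectors $x_i$ such that $\rho(x_i,E)<r$ whenever $x_i\in E$ and $\dim E\le i$. Let $x=(x_i)\in Y$.

Given a finite-dimensional $E\subset Y$ containing $x$, choose representatives for a basis of $E$ that begins with $x$. Let $E_i$ be spanned by their $i$th terms. For large $i$ there is $z_i$ with $P_{E_i}z_i=x_i$ and $\|z_i\|<r$. Then $z=(z_i)$ satisfies $P_Ez=x$ and $\|z\|\le r$.

We can therefore choose $z^1,z^2,\ldots\in Y$ inductively with
$$\|z^n\|\le r,\qquad P_{G_n}z^n=x,\qquad G_n=\operatorname{span}\{x,z^1,\dots,z^{n-1}\}.$$
A subsequence converges weakly to a point $\bar z$ in the closure of $\bigcup_nG_n$. Since $\|\bar z\|\le r$, we have $\bar z\ne x$. Each $e\in\bigcup_nG_n$ satisfies $\|z^n-x\|\le\|z^n-e\|$ for large $n$. Along the subsequence it follows that
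$$\liminf\|z^n-x\|\le\liminf\|z^n-\bar z\|,$$
so Opial's property fails.

Conversely, suppose that $\Lambda(X)=1$. Then (2.3) holds in $Y$ for every $r\in(0,1)$. Indeed, for $x=(x_i)$ let $E(x)$ be the ultraproduct of the spaces $E(x_i)$, which is finite-dimensional. We have $P_{E(x)}z=(P_{E(x_i)}z_i)$. If this equals $x$, then $z$ is also represented by $z_i+x_i-P_{E(x_i)}z_i$, and (2.3) applies to each term.

Assume that Opial's property fails in $Y$. After a translation and passage to a subsequence, there are $z^n\rightharpoonup0$ and $y\ne0$ such that
$$\tau(u):=\lim_{n,\mathcal U}\|z^n-u\|$$
satisfies $\tau(y)\le\tau(0)$. By uniform convexity, $\tau$ has a unique minimizer $x$, and hence $x\ne0$. For every finite-dimensional $E\ni x$, the $\mathcal U$-limit of $P_Ez^n$ exists by compactness and minimizes $\tau$. So this limit is $x$.

Let $e\in Y$ and $s\in\mathbb R$, and take $E=E(e)+\mathbb Rx$. By (2.1) and (2.3),
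$$\|e+s(z^n-P_Ez^n)\|\ge r\|e\|.$$
Passing to the limit and then letting $r\to1$, we get
$$\lim_{n,\mathcal U}\|e+s(z^n-x)\|\ge\|e\|.\tag{3.7}$$
The norm of a reflexive space is Fréchet differentiable on a dense set (see [19]). Choose such a point $e$ with $\|e-x\|<\|x\|/2$, and let $f$ be the derivative there. The left side of (3.7) is $\|e\|-sf(x)+o(s)$ as $s\to0$, so $f(x)=0$. But $f(x)\ge\|e\|-\|e-x\|>0$, a contradiction. □

**Corollary 3.5.** *Let $X$ be uniformly convex.*

(i) *If the factor $1$ is attainable in $X$, then $X$ has every type $p<2$ and every cotype $q>2$.*

(ii) *The factor $1$ is attainable in $\ell_2(X)$ if and only if $X$ is a Hilbert space.*

*Proof.* (i) Otherwise, by the Maurey–Pisier theorem [14], some $\ell_p$ with $p\ne2$ is finitely representable in $X$. Uniform convexity gives $1<p<\infty$. Then $L^p[0,1]$ embeds isometrically in $X_{\mathcal U}$. Opial's property passes to closed subspaces and fails in $L^p[0,1]$ [18], so this contradicts Theorem 3.4.

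(ii) Hilbert spaces have $\Lambda=1$. Conversely, $\ell_2(X)$ is uniformly convex, and $L^2([0,1];X_0)$ is finitely representable in it for each finite-dimensional $X_0\subset X$. So this Bochner space has Opial's property.

Let $\xi$ be $1$-periodic, with the values $u,v,-u-v\in X_0$ on intervals of equal length. Then $\xi(n\,\cdot)\rightharpoonup0$. With $\Phi=\|\cdot\|^2$ on $X_0$, it follows that $y=0$ minimizes
$$\Phi(u-y)+\Phi(v-y)+\Phi(u+v+y).$$
Hence $\nabla\Phi(u+v)=\nabla\Phi(u)+\nabla\Phi(v)$ for almost all $(u,v)$. Differentiating in $u$ and in $v$ as distributions shows that all third derivatives of $\Phi$ vanish. Thus $\Phi$ is a quadratic form, and $X$ satisfies the parallelogram law. □

We turn to methods that produce an infinite sequence, with finitely many evaluations for each term. Despite Theorem 3.3(i), a short argument now gives the exact solution.

**Theorem 3.6.** *Let $X$ be uniformly convex, let $(z_k)$ be a dense sequence in $C$, and let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$. Let $y_{n,k}$ be the first point in the orbit of $z_k$ under $(I+S)/2$ that satisfies $\|y-Sy\|\le1/n$. Let $x_n$ be a point of least norm among $y_{n,1},\dots,y_{n,n}$. Then $x_n$ converges strongly to the minimum norm fixed point $x^\dagger$.*

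*Proof.* The points $y_{n,k}$ exist by Lemma 2.1, and $\|y_{n,k}-x^\dagger\|\le\|z_k-x^\dagger\|$. Hence
$$\|x_n\|\le\|x^\dagger\|+\min_{k\le n}\|z_k-x^\dagger\|\longrightarrow\|x^\dagger\|.$$
By Lemma 2.1, every weak cluster point is a fixed point of norm at most $\|x^\dagger\|$. So $x_n\rightharpoonup x^\dagger$ and $\|x_n\|\to\|x^\dagger\|$. Uniform convexity gives strong convergence. □

**Remark 3.7.** Separability cannot be omitted. For $p\ne2$, take $L^p(\{1,2\}^\Gamma)$, where $\Gamma$ is uncountable and each factor has the weights $\theta_1,\theta_2$. Run a deterministic method on $S_0\equiv1$. Its evaluation points depend on only countably many coordinates. Put $z(\omega)=\zeta_{\omega_\gamma}$ for an unused coordinate $\gamma$. By Lemma 2.5, the mapping (3.5) with $x=1$ gives the same run. If the method is correct for $S_0$, its limit is $1$, whereas $m(S_z)\le1/\kappa_p$.

Some search in new directions is also necessary. Suppose that a deterministic method evaluates $S:X\to X$ only in the linear span of earlier values, and converges to a fixed point of least norm whenever one exists. Applying (3.2) with $E=\mathbb Rx$ and $z=x+w$ shows that
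$$\|w+sx\|\ge\|w\|\ \text{ for all }s\quad\Longrightarrow\quad\|x+sw\|\ge\|x\|\ \text{ for all }s.$$
If $\dim X\ge3$, this symmetry of orthogonality forces $X$ to be a Hilbert space (James [11]).

Our last method needs no separability, convexity of the norm, or smoothness. It combines the classical invariant set of a bounded orbit (see [6]) with the rule of choosing the first candidate not yet refuted, familiar from Gold [7].

Fix $x_0\in C$. Enumerate all finite expressions obtained from $x_0$ by applying $S$ and taking midpoints, and let $z_1,z_2,\dots$ be their values. Put
$$g_n(z)=\max_{0\le i\le n}\|z-S^iz\|.$$
At stage $n$, let $v_{n,0}$ be the first point $z$ among $z_1,\dots,z_n$ with $g_n(z)\le1$. Given $v_{n,j}$, let $v_{n,j+1}$ be the first point $z$ in the same list with
$$g_n(z)\le2^{-j-1},\qquad\|z-v_{n,j}\|\le3\cdot2^{-j}.\tag{3.8}$$
Stop when $j=n$ or when no point qualifies. Let $x_n$ be the last point selected, or $x_0$ if there is none.

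**Theorem 3.8.** *Let $X$ be any Banach space, let $C$ have the hereditary fixed point property, and let $S:C\to C$ be nonexpansive with $F(S)\ne\emptyset$. Then $x_n$ converges strongly to a fixed point $\hat x$, and*
$$\|\hat x\|\le2m(S)+\|x_0\|.$$
*In particular, $\|\hat x\|\le2m(S)$ if $x_0=0\in C$, and $\|\hat x\|\le3m(S)$ if $x_0$ has least norm in $C$.*

*Proof.* The closure $K$ of $\{z_k\}$ is convex and $S$-invariant. For every $u\in F(S)$, it lies in the closed ball with center $u$ and radius $\|x_0-u\|$. So $K$ is bounded, and all its points satisfy the stated norm bound.

Put $g=\sup_ng_n$. Then
$$\|z-Sz\|\le g(z)\le2\|z-u\|\qquad(u\in F(S)).\tag{3.9}$$
For $z\in K$, the set
$$\{y\in K:\ \limsup_i\|y-S^iz\|\le g(z)\}$$
contains $z$ and is closed, convex and $S$-invariant. It therefore contains a fixed point. Consequently,
$$\text{some }u\in K\cap F(S)\text{ satisfies }\|z-u\|\le2g(z).\tag{3.10}$$

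Define $v_0,v_1,\dots$ by the selection rule above, using $g$ in place of $g_n$ and the whole list $(z_k)$. The point $v_0$ exists by (3.9), because $K$ contains a fixed point. Given $v_j$, (3.10) provides a fixed point $u\in K$ within $2\cdot2^{-j}$ of it. By (3.9), any $z_k$ within $2^{-j-2}$ of $u$ qualifies at the next level. Thus all $v_j$ exist. They converge to some $\hat x\in K$ with $\|v_j-\hat x\|\le6\cdot2^{-j}$, and $S\hat x=\hat x$ by (3.9).

We show by induction on $j$ that $v_{n,j}=v_j$ for all large $n$. Once the preceding levels have settled, $v_j$ passes its test, since $g_n\le g$. Each of its finitely many predecessors in the list either fails the distance test or has $g>2^{-j}$. In the latter case it has $g_n>2^{-j}$ for large $n$. This proves the claim.

For such $n$, (3.8) gives $\|x_n-v_j\|\le6\cdot2^{-j}$. Hence $\limsup_n\|x_n-\hat x\|\le12\cdot2^{-j}$ for every $j$. □

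**Theorem 3.9.** *There are a Banach space isomorphic to $\ell_2$ and bounded closed convex subsets $C_0\ni0$ and $C_1$, both with the hereditary fixed point property, for which the following holds. If $b\in\{0,1\}$ and $1\le c<2+b$, then no deterministic method converges, even weakly, to a fixed point of norm at most $c\,m(S)$ for every nonexpansive $S:C_b\to C_b$.*

*Proof.* On $\mathbb R^3\times\ell_2$ put
$$\|(a,b,h,y)\|=\max\Big\{|a|,\ \sup_j|y_j-b|,\ \tfrac12\|y\|_2\Big\}+|h|.$$
Since $\sup_j|y_j-b|\ge|b|$, this norm is equivalent to the Hilbert norm. Let
$$C_b=\Big\{(a,b,h,y):\ |a|\le3,\ |h|\le1,\ y_j\ge0,\ \sum_jy_j\le1+b\Big\}.$$
Each $C_b$ is a translate of a subset of the reflexive subspace $\{b=0\}$, which has a $1$-unconditional basis. In a space with such a basis, weakly compact convex sets have the fixed point property (Lin [12]). So $C_b$ has the hereditary fixed point property.

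Choose $0<\eta<1$ and $\alpha,\beta$ with $c(1+\eta)<\alpha<\beta<2+b$. Given a $\frac14$-Lipschitz function $f:[-1,1]\to[-\eta,\eta]$ and numbers $\delta_j\in[0,1]$, define
$$\gamma_j(h)=\tfrac15\max\{|h-f(h)|,\delta_j\},\qquad y_j'=\big(y_j-\gamma_j(h)^2\big)_+,$$
$$S(a,b,h,y)=\big(2+b-\|y'\|_\infty,\ b,\ f(h),\ y'\big).$$

This mapping sends $C_b$ into itself. For fixed $h$ it is nonexpansive, since each $y_j'$ is a $1$-Lipschitz function of $y_j$. Now fix $y$ and change $h$ by $\Delta h$. Each $\gamma_j$ is $\frac14$-Lipschitz, and $s\mapsto(y_j-s^2)_+$ is $2\sqrt{y_j}$-Lipschitz. Hence
$$\|\Delta y'\|_2\le\tfrac12\Big(\sum_jy_j\Big)^{1/2}|\Delta h|\le\tfrac34|\Delta h|.$$
So $S$ changes by at most $\frac34|\Delta h|+\frac14|\Delta h|$. The two estimates show that $S$ is nonexpansive.

Let $h^*$ be the fixed point of $f$. We use two types of mappings.

- **Type I: all $\delta_j$ are positive.** The only fixed point is $(2+b,b,h^*,0)$. The first coordinate of the outputs of a correct method must eventually exceed $\beta$.
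- **Type II: exactly one $\delta_j$ is zero.** Then $(1,b,h^*,(1+b)e_j)$ is a fixed point of norm at most $1+\eta$. The first coordinate of the outputs must eventually be less than $\alpha$.

We answer a given method while changing $f$ and $(\delta_j)$. We keep all earlier answers valid, and keep $f(h)\ne h$ at every queried value of $h$. Start with $f=0$ and all $\delta_j=1$.

If the $n$th query has $f(h)=h$, this $h$ has not occurred before. Before answering, add to $f$ a Lipschitz bump that is nonzero at $h$ and zero at the earlier values. Take it of size at most $2^{-n}$, and small enough to keep $\operatorname{Lip}f<\frac14$ and $\|f\|_\infty<\eta$.

Suppose that the current mapping has type I and an output has first coordinate above $\beta$. Choose an index $j$, not used before, such that every query so far satisfies
$$y_j\le|h-f(h)|^2/25 .$$
This is possible because $y_j\to0$ for each of these finitely many queries. Set $\delta_j=0$. The earlier answers do not change, and the mapping now has type II.

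Suppose that the current mapping has type II and an output has first coordinate below $\alpha$. Replace the zero $\delta_j$ by a number in $(0,1]$ not exceeding $|h-f(h)|$ for any query so far. Again the answers do not change, and the mapping returns to type I.

The functions $f$ converge uniformly, and each $\delta_j$ changes at most twice. The limiting parameters define a mapping $S$ that agrees with every answer. If there are finitely many changes of type, $S$ has the last type, and the outputs never again do what that type requires. If there are infinitely many, $S$ has type I, and the first coordinate is below $\alpha$ infinitely often. In both cases the method fails on $S$. □

## 4. Applications

We return to the problem of Theorem 1.1. Let $X$ be uniformly convex and let $S:C\to C$ be nonexpansive. Let $B$ be $m$-accretive with domain in $C$, so that $J_\lambda^B:X\to C$ is nonexpansive. Let $A:C\to X$ be such that $I-\gamma A$ is nonexpansive for some $\gamma>0$. In a Hilbert space, this says that $A$ is $\gamma/2$-inverse strongly monotone. Assume that
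$$\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset,$$
fix $0<\lambda<\gamma$, and put $\nu=1-\lambda/\gamma$.

**Theorem 4.1.** *Under these assumptions the following hold.*

(i) *If $C$ is separable, the method of Theorem 3.6, applied to*
$$T=\tfrac12\big(S+J_\lambda^B(I-\lambda A)\big),$$
*converges strongly to the element of least norm in $\Omega$.*

(ii) *If $X=L^p(\mu)$, $1<p<\infty$, then (1.1) has a unique solution for $0<t<\nu$, and*
$$(1-t/\nu)\|x_t\|\le\kappa_p\min_{z\in\Omega}\|z\|.$$
*In $L^p[0,1]$, the constant $\kappa_p$ cannot be reduced.*

*Proof.* (i) Since $I-\lambda A=\nu I+(1-\nu)(I-\gamma A)$, the mapping $G=J_\lambda^B(I-\lambda A)$ is nonexpansive. Its fixed point set is $(A+B)^{-1}0$. If $Tx=x$ and $z\in\Omega$, then $x-z$ is the midpoint of $Sx-z$ and $Gx-z$, and neither has norm larger than $\|x-z\|$. Strict convexity gives $Sx=Gx=x$. So $F(T)=\Omega$, and Theorem 3.6 applies.

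(ii) We have
$$(1-t)I-\lambda A=(\nu-t)I+(1-\nu)(I-\gamma A).$$
Thus the mapping in (1.1) is a $(1-t)$-contraction of $C$. For $z\in\Omega$, the same identity gives
$$\|x_t-z\|\le\nu\|(1-t/\nu)x_t-z\|+(1-\nu)\|x_t-z\|,$$
and Lemma 2.4 gives the bound.

For sharpness, take $C=X=L^p[0,1]$ and $A=B=0$. If $p=2$, use a nonzero constant mapping. If $p\ne2$, use $S=S_{z_1}$ from the proof of Theorem 3.3(i). Lemma 2.5 gives $x_t=1$ for all $t$, while $m(S)\le1/\kappa_p$. □

The method of Theorem 3.8 also gives measurable fixed points. Compare Xu [22], where geometric assumptions are used.

**Corollary 4.2.** *Let $C$ be a bounded separable closed convex subset of a Banach space, with the hereditary fixed point property. Let $(W,\Sigma)$ be any measurable space. Suppose that $S:W\times C\to C$ is measurable in the first variable and nonexpansive in the second. Then there is a measurable $x:W\to C$ with $S(\omega,x(\omega))=x(\omega)$ for every $\omega$.*

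*Proof.* Apply Theorem 3.8 to each $S(\omega,\cdot)$, with the same $x_0$ and the same enumeration of expressions. Since $C$ is separable, $S$ is jointly measurable, so all $z_k$ and $g_n(z_k)$ are measurable in $\omega$. Each $x_n$ is selected by finitely many measurable comparisons. Hence $x_n$ and its pointwise limit are measurable. □

**Remark 4.3.** By Kirk's theorem (see [6]), the hereditary fixed point property holds in reflexive spaces with normal structure. The recent preprint [17] states the fixed point property for all reflexive spaces. With that result, Theorem 3.8 and Corollary 4.2 apply in every reflexive space. None of our proofs depends on [17].

**Remark 4.4.** The methods of Theorems 3.6 and 3.8 are exhaustive searches, and we claim no rate for them. In $L^p[0,1]$, Theorem 3.3(i) shows that no stopping rule can guarantee a factor below $\kappa_p$ at every accuracy, although the sequence of Theorem 3.6 converges to the exact solution.

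## References

[1] M. Bravo, R. Cominetti and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996.

[2] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal. **24** (1967), 82–90.

[3] R. E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces*, Trans. Amer. Math. Soc. **179** (1973), 251–262.

[4] C. Fan and J. Kim, *Polynomial-time fixed-point computation in every fixed $\ell_p$ norm*, arXiv:2612.20066.

[5] C. Franchetti, *The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant*, Boll. Un. Mat. Ital. B (7) **4** (1990), 803–821.

[6] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[7] E. M. Gold, *Language identification in the limit*, Information and Control **10** (1967), 447–474.

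[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[9] S. Heinrich, *Ultraproducts in Banach space theory*, J. Reine Angew. Math. **313** (1980), 72–104.

[10] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc. **59** (1976), 65–71.

[11] R. C. James, *Inner products in normed linear spaces*, Bull. Amer. Math. Soc. **53** (1947), 559–564.

[12] P.-K. Lin, *Unconditional bases and fixed points of nonexpansive mappings*, Pacific J. Math. **116** (1985), 69–76.

[13] S. Matsushita and W. Takahashi, *Approximating fixed points of nonexpansive mappings in a Banach space by metric projections*, Appl. Math. Comput. **196** (2008), 422–425.

[14] B. Maurey and G. Pisier, *Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach*, Studia Math. **58** (1976), 45–90.

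[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci. **11** (2015), no. 4.

[17] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, 2026, github.com/openai/math.

[18] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[19] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[20] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[21] E. Shargorodsky and T. Sharia, *Sharp estimates for conditionally centered moments and for compact operators on $L^p$ spaces*, Math. Nachr. **296** (2023), 368–381.

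[22] H. K. Xu, *Some random fixed point theorems for condensing and nonexpansive operators*, Proc. Amer. Math. Soc. **110** (1990), 395–400.

[23] Y. Yao, Y.-C. Liou and J.-C. Yao, *Finding the minimum norm common element of maximal monotone operators and nonexpansive mappings without involving projection*, J. Nonlinear Convex Anal. **16** (2015), 835–854.
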